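# Barrier Smoothing in Monotone Coordinates: Local Solutions of Bilevel Programs without Lower Level Regularity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Barrier-smoothing methods eliminate the lower level variable of a bilevel program through its solution mapping. Their analysis usually needs linear independence and a strong second-order condition in the lower level. These conditions can fail on open sets of problems, and the solution mapping may then be non-Lipschitz or set-valued. We show that an explicit change of the upper level variable removes this obstacle. We treat convex lower level problems with a Slater point and with either a strongly convex objective or separable constraints. The new variable turns the lower level optimality system into a monotone complementarity problem and leaves the bilevel feasible set unchanged. In the strongly convex case, the new solution mapping and its barrier smoothings are uniformly Lipschitz. In both cases, for almost every affine perturbation of the data, the primal-dual mapping is single-valued and locally Lipschitz everywhere, and its smoothing is gradient consistent with the Clarke Jacobian. We then give a deterministic barrier-smoothing algorithm that does not enumerate multipliers or active sets. For almost every perturbation, each of its accumulation points is a strict local minimizer of the bilevel program itself.

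## 1 Introduction

In a bilevel program, the leader's choice determines an optimization problem whose solution enters the leader's objective. We study the optimistic problem

$$\min_{x,y}\ F(x,y)\quad{\rm s.t.}\quad G(x)\le 0,\quad y\in S(x),\tag{BP}$$

where $x\in\mathbb R^d$, $y\in\mathbb R^l$, and $S(x)$ is the set of minimizers of

$$\min_y\ f(x,y)\quad{\rm s.t.}\quad g_i(x,y)\le 0,\quad i=1,\dots,m.\tag{P$_x$}$$

All functions are $C^\infty$, $m\ge1$, and $({\rm P}_x)$ is convex. The feasible set of (BP) is denoted by $\Gamma$.

### 1.1 Existing Results

Implicit gradient methods minimize $F(x,y(x))$. Xu, Dai, Liu and Wang [22] smooth $y(x)$ by a barrier augmented Lagrangian. They assume the linear independence constraint qualification (LICQ) and the strong second-order sufficient condition (SSOSC). They prove that limits of the smoothed Jacobians lie in an outer estimate of the Clarke Jacobian, and their algorithm reaches points that are stationary with respect to this estimate. A Bouligand-type conclusion needs a further condition on the iterates.

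Jiang, Li, Hong and Zhang [11] prove convergence of barrier Jacobians under LICQ and strict complementarity. Solla and Royset [20] obtain a globally piecewise smooth mapping from a double regularization, which changes the lower level solutions and must be driven to zero.

The regularity assumptions are a real restriction. Without LICQ, $y(x)$ can be non-Lipschitz even for a strongly convex quadratic program with a Slater point [18, 14]. A constant rank condition restores Lipschitz continuity [17]. Without SSOSC, $S(x)$ can jump. Jiang, He, Hong and Zhang [10] showed that small perturbations cannot in general make the usual regularity conditions hold at every $x$.

Another approach replaces $({\rm P}_x)$ by its Karush–Kuhn–Tucker (KKT) system. There are smoothing and active-set methods for the resulting program with complementarity constraints [6, 7]. Recent methods reach its M-stationary points [2] or, for linear and quadratic programs, its B-stationary points [9]. However, Dempe and Dutta [4] showed that even a local minimizer of this reformulation need not be a local minimizer of (BP), because all lower level multipliers must be considered. Checking local optimality for (BP) is NP-hard in the worst case [21].

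### 1.2 Motivation and Contributions

Two questions remain. Can implicit barrier smoothing work without LICQ and SSOSC? Can it be made to find local solutions of (BP)? We answer both under Assumption 2.1, which covers linear lower level programs whose costs and right-hand sides depend on $x$. The main idea is to replace $x$ by

$$w=x+\lambda\big(\nabla_xg(x,y)^Tu-\nabla_xf(x,y)\big),$$

where $u$ is the multiplier and $\lambda>0$ stays fixed. The results are the following.

(i) **Exact Lipschitz reformulation.** For fixed $w$, the triple $(x,y,u)$ solves a monotone complementarity problem, and $(x,y)$ runs through all of $\Gamma$ as $w$ varies. If $f$ is strongly convex in $y$, then $(x,y)$ and its barrier smoothings are Lipschitz in $w$, with explicit constants and no rank condition (Theorem 3.1).

(ii) **Regularity at every point.** For almost every affine perturbation of the data, $w$ is a global coordinate on the KKT set. Limits of barrier Jacobians then lie in the Clarke Jacobian itself (Theorem 3.2).

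(iii) **Local solutions of the bilevel program.** For almost every perturbation, local optimality for (BP) is decided by $O(m)$ linear programs and one eigenvalue computation (Theorem 4.1). Every accumulation point of the resulting algorithm is a strict local minimizer of (BP) (Theorem 4.2).

Several ideas come from earlier work. Adding a response to a parameter in order to parametrize a graph goes back to Minty [15], and it underlies the structure theorem for games in [12]. The generic manifold structure of KKT sets is studied in [13]. Lemma 2.2 adapts the genericity arguments of Scholtes and Stöhr [19] and Allende and Still [1]; the distinction between zero and nonzero adjoint vectors is taken from [1]. Barrier Jacobians of quadratic programs were written as convex combinations in [16]. To our knowledge, the monotone completion of the bilevel KKT system and the four theorems above are new.

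Section 2 gives the assumptions and the generic conditions. Section 3 constructs the new solution mapping and its smoothing. Section 4 contains the optimality test and the algorithm. Section 5 gives examples, and Section 6 concludes.

We write $z=(x,y)$ and $p=(z,u)$, and we split a direction as $e=(e_z,e_u)=(e_x,e_y,e_u)$. The symbol $\nabla$ denotes a gradient or a Jacobian. For a locally Lipschitz mapping, $\partial_B$ is the set of limits of nearby Jacobians, and $\partial_C={\rm co}\,\partial_B$.

## 2 Preliminaries

Besides Farkas' lemma and Kakutani's fixed point theorem, we use four standard facts.

- *Minty's lemma* [5]. A variational inequality with a continuous monotone mapping on a convex set has a convex solution set.
- *Clarke's theorem* [3]. A locally Lipschitz mapping of $\mathbb R^k$ into itself has a local Lipschitz inverse at each point where all elements of $\partial_C$ are nonsingular.
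- *Hoffman's bound* [8]. The distance to a fixed nonempty polyhedron is at most a constant times the violation of its defining linear system.
- *The parametric Sard theorem.* Let $H(v,\pi)$ be $C^\infty$ on an open set, with $\nabla_\pi H$ of full row rank. For almost every $\pi$, $\nabla_vH$ has full row rank at every zero of $H(\cdot,\pi)$. In particular, there is no zero if equations outnumber unknowns.

### 2.1 The barrier system

**Assumption 2.1.**

(a) The components of $G$ are convex, $X=\{x:G(x)\le0\}$ is bounded, and $G(\hat x)<0$ for some $\hat x$.

(b) The functions $f(x,\cdot)$ and $g_i(x,\cdot)$ are convex for all $x$ in a bounded open convex set $O\supset X$. For each $x\in X$, the feasible set of $({\rm P}_x)$ is bounded and has a Slater point.

(c) One of the following holds.

- (c1) $\nabla^2_{yy}f\succeq\mu I$ on $O\times\mathbb R^l$ for some $\mu>0$.
- (c2) $\nabla^2_{xy}g_i\equiv0$ for all $i$. In this case we set $\mu=0$.

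We append the components of $G$ to $g$ as $g_{m+1},\dots,g_n$. Put $\mathcal L=f+\sum_{i=1}^nu_ig_i$, $s=-g$ and $I(z)=\{i\le n:g_i(z)=0\}$. For $r\in[0,1]$, let $\mathcal K_r$ be the set of $p=(z,u)$ such that

$$\nabla_y\mathcal L(p)=0,\qquad u_i\ge0,\quad s_i\ge0,\quad u_is_i=r,\qquad i=1,\dots,n.\tag{2.1}$$

The lower level part of (2.1) is equivalent to the smoothing equations of [22]. The set of lower level multipliers is

$$\Lambda(z)=\{u:(z,u)\in\mathcal K_0,\ u_i=0\text{ for }i>m\}.$$

By convexity and Slater's condition, $z\in\Gamma$ if and only if $\Lambda(z)\ne\emptyset$.

**Lemma 2.1.** *Under Assumption 2.1, there are an open ball $Y$ and a number $U$ such that every $\mathcal K_r$, $r\in[0,1]$, lies in the convex set*

$$D=O\times Y\times\Big\{u\in\mathbb R^n_+:\sum_{i\le m}u_i<U\Big\}.$$

**Proof.** Suppose that $g(x_k,y_k)\le0$, $x_k\to x$ and $\|y_k\|\to\infty$. A Slater point of $({\rm P}_x)$ is feasible for $({\rm P}_{x_k})$ when $k$ is large. The segments joining it to $y_k$ accumulate at a feasible ray of $({\rm P}_x)$, which contradicts (b). This gives $Y$.

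By compactness there is $\sigma>0$ such that each $({\rm P}_x)$, $x\in X$, has a point $\hat y$ with $g_i(x,\hat y)\le-\sigma$ for $i\le m$. If $p\in\mathcal K_r$, then $y$ minimizes $\mathcal L(x,\cdot,u)$. Hence $\sigma\sum_{i\le m}u_i\le f(x,\hat y)-f(x,y)+mr$, which is bounded. ∎

In particular, $\Gamma$ is compact and each $\Lambda(z)$ is a polytope.

### 2.2 Generic problems

For $J\subseteq I\subseteq\{1,\dots,n\}$, define

$$E_{I,J}(p)=\big(\nabla_y\mathcal L(p),\ (g_i(z))_{i\in I},\ (u_j)_{j\notin J}\big).$$

Given a smooth mapping $E$, a *critical point* of $F$ on $\{E=0\}$ is a zero of $E$ at which $\nabla(F+\eta^TE)=0$ for some $\eta$. It is *nondegenerate* if the form $\nabla^2(F+\eta^TE)$ is nonsingular on $\ker\nabla E$. We write $\xi$ for the multiplier of $\nabla_y\mathcal L$ and $\nu_i$ for that of $g_i$.

**Definition 2.1.** Problem (BP) is *generic* if the following hold.

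- **(R1)** At every $p\in\mathcal K_0$, $\nabla E_{I,J}(p)$ has full row rank for $I=I(z)$ and $J={\rm supp}\,u$.
- **(R2)** For all $I$ and $J\subseteq I\cap\{1,\dots,m\}$, every critical point of $F$ on $\{E_{I,J}=0\}$ with $\xi\ne0$ is nondegenerate. It has $\nu_i\neq0$ for $i\in I$ and $u_j\ne0$ for $j\in J$.
- **(R3)** For all $I$, every critical point $z$ of $F$ on $\{z:g_I(z)=0\}$ is nondegenerate and has $\nu_i\ne0$ for $i\in I$. If also $\nabla_y\mathcal L(z,u)=0$, then the vectors $\nabla_yg_j(z)$, $j\in{\rm supp}\,u$, span $\mathbb R^l$.

These conditions imply neither LICQ nor SSOSC for $({\rm P}_x)$; see Section 5.

**Lemma 2.2.** *Replace the data by*

$$F+c^Tz,\qquad f+a^Ty,\qquad g_i+\alpha_i^Ty+b_i\ \ (i\le m),\qquad g_i+b_i\ \ (i>m).$$

*The resulting problem is generic for almost every $(a,b,c,\alpha)$. For any fixed $(c,\alpha)$, (R1) holds for almost every $(a,b)$. Small perturbations preserve Assumption 2.1.*

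**Proof.** There are finitely many index sets, so we fix $I$ and $J$ and set $u_j=0$ for $j\notin J$. The equations $\nabla_y\mathcal L=0$, $g_I=0$ have full rank with respect to $(a,b)$. The parametric Sard theorem gives (R1).

For (R2), the critical point equations are

$$\nabla_y\mathcal L=0,\quad g_I=0,\quad \nabla F+\nabla_z(\nabla_y\mathcal L)^T\xi+\sum_{i\in I}\nu_i\nabla g_i=0,\quad \nabla_yg_j^T\xi=0\ \ (j\in J).$$

This is a square system in $(z,u_J,\xi,\nu)$. Where $\xi\neq0$, its last block has full rank with respect to $\alpha$. The parameters $a,b,c$ shift the first three blocks and do not enter the last. So for almost every perturbation, the Jacobian of the system is nonsingular at all its zeros with $\xi\ne0$, which implies nondegeneracy. Fixing one $u_j$ or $\nu_i$ at zero removes an unknown, and then there are no such zeros.

The same argument applies to $g_I=0$, $\nabla F+\nabla g_I^T\nu=0$, and gives the first part of (R3). These equations do not involve $a$, and their regular zeros are countable. Fix one zero $z$ and a family of vectors $\nabla_yg_j(z)$ that does not span $\mathbb R^l$. Then $\nabla_yf(z)+a$ lies in their span only for a null set of $a$. The exceptional sets are $\sigma$-compact, so Fubini's theorem completes (R3).

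Affine perturbations preserve convexity and (c), and small ones preserve the Slater conditions by compactness. We have $\max_jG_j>0$ on the boundary of $O$, and $\max_{i\le m}g_i>0$ near $X\times\partial Y$. These strict inequalities persist. By convexity, the perturbed feasible sets stay in $O$ and $Y$. ∎

## 3 Smoothing approximations in monotone coordinates

Let $M$ and $N$ be upper bounds on $D$ for

$$\Big\|\nabla^2_{xx}\Big(\sum_{i\le m}u_ig_i-f\Big)\Big\|\qquad\text{and}\qquad\Big\|\sum_{i\le m}u_i\nabla^2_{xy}g_i\Big\|,$$

respectively. In case (c2), take $N=0$ and read $N^2/\mu$ as $0$. For the rest of the paper, fix $\lambda>0$ with $2\lambda(M+2N^2/\mu)\le1$, and define

$$\Omega(p)=x+\lambda\big(\nabla_xg(z)^Tu-\nabla_xf(z)\big),\qquad T(p)=\big(\Omega(p)/\lambda,\ \nabla_y\mathcal L(p),\ -g(z)\big).$$

### 3.1 An exact Lipschitz reformulation

**Lemma 3.1.** *Under Assumption 2.1, for every $p\in D$ and every $e$,*

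$$e^T\nabla T(p)e\ \ge\ \frac1{2\lambda}\|e_x\|^2+\frac\mu2\|e_y\|^2.\tag{3.1}$$

*In particular, $T$ is monotone on $D$.*

**Proof.** The terms containing $e_u$ are $e_z^T\nabla g^Te_u$ and $-e_u^T\nabla g\,e_z$, and they cancel. The two terms containing $\nabla^2_{xy}f$ also cancel, because of the minus sign in $\Omega$. What remains is

$$\frac1\lambda\|e_x\|^2+e_x^T\nabla^2_{xx}(u^Tg-f)e_x+2e_x^T\nabla^2_{xy}(u^Tg)e_y+e_y^T\nabla^2_{yy}\mathcal L\,e_y.$$

The constraints with $i>m$ contribute nonnegative terms. The expression is therefore at least $(1/\lambda-M)\|e_x\|^2-2N\|e_x\|\|e_y\|+\mu\|e_y\|^2$. Young's inequality and the choice of $\lambda$ give (3.1). ∎

**Theorem 3.1.** *Let Assumption 2.1 hold.*

*(a) For every $w\in\mathbb R^d$ and $r\in[0,1]$, there is $p\in\mathcal K_r$ with $\Omega(p)=w$. These solutions are uniformly bounded for bounded $w$. For $r=0$ and fixed $w$, they form a convex set.*

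*(b) If $p\in\mathcal K_r$, $p'\in\mathcal K_{r'}$, $w=\Omega(p)$ and $w'=\Omega(p')$, then*

$$\|x-x'\|^2+\lambda\mu\|y-y'\|^2\le2\langle w-w',x-x'\rangle+2\lambda n(\sqrt r-\sqrt{r'})^2.\tag{3.2}$$

*Hence the component $x=x_r(w)$ is unique and Lipschitz in $w$ with constant $2$.*

*(c) In case (c1), the component $y=y_r(w)$ is also unique, and*

$$\|y_r(w)-y_r(w')\|\le\frac{\|w-w'\|}{\sqrt{\lambda\mu}},\qquad\|y_r(w)-y_0(w)\|\le\sqrt{\frac{2nr}\mu}.$$

*The mapping $w\mapsto(x_0(w),y_0(w))$ takes $\mathbb R^d$ onto $\Gamma$.*

**Proof.** (a) For $x\in X$, let $K_r(x)$ be the set of $(y,u_1,\dots,u_m)$ satisfying the lower level part of (2.1). It is nonempty, because $({\rm P}_x)$ and its logarithmic barrier problems have minimizers and Slater's condition holds. It is convex, being the saddle set of the convex-concave function $f+\sum_{i\le m}(u_ig_i+r\ln u_i)$; logarithms are omitted when $r=0$. The graph of $K_r$ is closed, and it is bounded as in Lemma 2.1.

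Let $P_r(\omega)$ be the minimizer over $X$ of $\|x-\omega\|^2/(2\lambda)-r\sum_{i>m}\ln(-g_i(x))$. This proximal mapping is continuous. Put $q=\sum_{i\le m}u_i\nabla_xg_i-\nabla_xf$. By Kakutani's theorem, the correspondence

$$(x,y,u_1,\dots,u_m)\ \mapsto\ \{P_r(w-\lambda q)\}\times K_r(x)$$

has a fixed point. The optimality conditions for $P_r$ supply $u_{m+1},\dots,u_n$ such that $p\in\mathcal K_r$ and $\Omega(p)=w$.

If $w$ is bounded, so is $v=\sum_{i>m}u_i\nabla_xg_i$. Convexity gives $\sum_{i>m}u_i|g_i(\hat x)|\le\langle v,x-\hat x\rangle+nr$. Together with Lemma 2.1, this bounds $p$.

The set $D$ is relatively open in $\mathbb R^{d+l}\times\mathbb R^n_+$. So for $r=0$ the solutions are exactly those of the variational inequality for $T-(w/\lambda,0,0)$ on $D$. Minty's lemma gives convexity.

(b) We have $\langle T(p)-T(p'),p-p'\rangle=\langle w-w',x-x'\rangle/\lambda+\langle s-s',u-u'\rangle$. By the arithmetic-geometric mean inequality,

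$$(s_i-s_i')(u_i-u_i')=r+r'-u_is_i'-u_i's_i\le(\sqrt r-\sqrt{r'})^2.$$

Integrating (3.1) along the segment $[p',p]\subset D$ gives (3.2).

(c) Combine (3.2) with $2\langle w-w',x-x'\rangle-\|x-x'\|^2\le\|w-w'\|^2$. Each $z\in\Gamma$ is attained at $w=\Omega(z,u)$ for any $u\in\Lambda(z)$. ∎

### 3.2 Gradient consistency at every point

For $\theta\in[0,1]^n$, define a square matrix $\mathcal A(p,\theta)$ by

$$\mathcal A(p,\theta)e=\Big(\nabla\Omega(p)e/\lambda,\ \ \nabla(\nabla_y\mathcal L)(p)e,\ \ \big(\theta_ie_{u,i}-(1-\theta_i)\nabla g_i(z)^Te_z\big)_{i\le n}\Big).$$

For $p\in\mathcal K_0$, let $\Theta(p)$ be the box of all $\theta\in[0,1]^n$ with $\theta_i=1$ when $s_i>0$ and $\theta_i=0$ when $u_i>0$. The next lemma uses monotonicity to turn the rank condition (R1) into nonsingularity.

**Lemma 3.2.** *Under Assumption 2.1 and (R1), $\mathcal A(p,\theta)$ is nonsingular for all $p\in\mathcal K_0$ and $\theta\in\Theta(p)$.*

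**Proof.** Suppose $\mathcal A(p,\theta)e=0$. Put $B=\nabla T(p)$ and $\tau_i=-\nabla g_i^Te_z$. Then $Be=(0,0,\tau)$ and $\theta_ie_{u,i}+(1-\theta_i)\tau_i=0$. Hence $e^TBe=\sum_ie_{u,i}\tau_i\le0$.

By (3.1), $e_x=0$, and $e$ lies in the kernel of the positive semidefinite matrix $B+B^T$. With gradients taken with respect to $p$, the equation $B^Te+Be=0$ reads

$$\nabla(\nabla_y\mathcal L)^Te_y-\sum_ie_{u,i}\nabla g_i+\sum_i\tau_i\nabla u_i=0.$$

Here $e_{u,i}=0$ if $s_i>0$, and $\tau_i=0$ if $u_i>0$. So this is a combination of the rows in (R1). It follows that $e_y=0$ and $e_u=0$. ∎

**Theorem 3.2.** *Let Assumption 2.1 and (R1) hold.*

*(a) The mapping $\Omega:\mathcal K_0\to\mathbb R^d$ is a bijection with a locally Lipschitz inverse $p_0(\cdot)$. For each $\bar p\in\mathcal K_0$ there is $C$ such that, for all $p$ near $\bar p$,*

$$\|p-p_0(\Omega(p))\|\le C\,{\rm res}(p),\qquad{\rm res}(p):=\|\nabla_y\mathcal L(p)\|+\|\min\{u,s\}\|.\tag{3.3}$$

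*(b) For each closed ball $W$ there is $r_W>0$ such that, for $w\in W$ and $0\le r\le r_W$, exactly one point $p_r(w)\in\mathcal K_r$ satisfies $\Omega(p_r(w))=w$. It is Lipschitz in $(w,\sqrt r)$, and it is $C^1$ in $w$ when $r>0$.*

*(c) For every $\bar w\in\mathbb R^d$,*

$$\emptyset\ne\limsup_{w\to\bar w,\ r\downarrow0}\{\nabla p_r(w)\}\subseteq\partial_Cp_0(\bar w).$$

**Proof.** (a), (b). Define

$$\Phi(p,\rho)=\Big(\Omega(p)/\lambda,\ \nabla_y\mathcal L(p),\ \tfrac12\big(u_i+s_i-\sqrt{(u_i-s_i)^2+4\rho^2}\,\big)_{i\le n}\Big).$$

Its last two blocks vanish exactly on $\mathcal K_{\rho^2}$. For $\rho=0$ the last block is $\min\{u,s\}$. Where the square roots are positive, $\nabla_p\Phi=\mathcal A(p,\theta)$ for some $\theta\in[0,1]^n$. As $(p,\rho)\to(\bar p,0)$ with $\bar p\in\mathcal K_0$, these $\theta$ accumulate in $\Theta(\bar p)$.

Since $\mathcal A$ is affine in $\theta$, every element of the Clarke Jacobian of $(p,\rho)\mapsto(\Phi(p,\rho),\rho)$ at $(\bar p,0)$ is block triangular. Its diagonal blocks are $1$ and some $\mathcal A(\bar p,\theta)$ with $\theta\in\Theta(\bar p)$. By Lemma 3.2 and Clarke's theorem, this mapping has a local Lipschitz inverse.

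Thus the nonempty convex set in Theorem 3.1(a) consists of isolated points, so it is a singleton. Applying the local inverse to $\Phi(p,0)$ and to $(\Omega(p)/\lambda,0,0)$ gives (3.3).

By boundedness, all solutions for $(w,r)$ tend to $p_0(\bar w)$ as $(w,r)\to(\bar w,0)$. They are therefore given by the local inverse. Compactness of $W$ yields $r_W$ and the Lipschitz property. For small $r>0$, the classical implicit function theorem gives

$$\nabla p_r(w)=\mathcal A(p_r(w),\theta)^{-1}R,\qquad R=(I_d/\lambda,\,0,\,0)^T.$$

(c) Put $\bar p=p_0(\bar w)$. The Jacobians above are bounded, and each of their limits has the form $Z(\theta)=\mathcal A(\bar p,\theta)^{-1}R$ with $\theta\in\Theta(\bar p)$.

Each $\theta_i$ enters only one row of $\mathcal A$, so the determinant and the adjugate are affine in each $\theta_i$. Let $\pi_v\ge0$ be the weights of multilinear interpolation at $\theta$ from the vertices $v$ of $\Theta(\bar p)$. Then

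$$Z(\theta)=\sum_v\frac{\pi_v\det\mathcal A(\bar p,v)}{\det\mathcal A(\bar p,\theta)}\,Z(v).$$

By Lemma 3.2 the determinant has constant sign on $\Theta(\bar p)$, so this is a convex combination.

It remains to show that $Z(v)\in\partial_Bp_0(\bar w)$. The mapping $E_{I,J}$ in (R1) is a submersion at $\bar p$, so its values can be prescribed near $\bar p$. For each $i$ with $\bar u_i=\bar s_i=0$, prescribe $(u_i,s_i)=(\varepsilon,0)$ if $v_i=0$ and $(0,\varepsilon)$ if $v_i=1$. Keep the other components of $E_{I,J}$ at zero. This gives strictly complementary points $p^\varepsilon\in\mathcal K_0$ tending to $\bar p$. At $\Omega(p^\varepsilon)$, the mapping $p_0$ is differentiable with Jacobian $\mathcal A(p^\varepsilon,v)^{-1}R$, which tends to $Z(v)$. ∎

Write $p_r(w)=(z_r(w),u_r(w))$ and $\psi_r(w)=F(z_r(w))$. Under (c1) or (R1), the global solutions of (BP) are exactly the points $z_0(w)$ for which $w$ solves the unconstrained, locally Lipschitz problem

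$$\min_{w\in\mathbb R^d}\ \psi_0(w).\tag{SP}$$

## 4 Barrier-smoothing algorithm with multiplier switching

When $\Lambda(z)$ is not a singleton, $\psi_0$ is constant on $\Omega(\{z\}\times\Lambda(z))$. A descent method can stop on this set although $z$ is not a local solution. This is the difficulty found in [4]. We show that for generic problems it is enough to minimize each multiplier component separately.

### 4.1 A test for local optimality

Suppose that $B=\nabla E_{I,J}(p)$ has full row rank. Put $B^\dagger=B^T(BB^T)^{-1}$ and $\eta=-(B^\dagger)^T\nabla F$, where $F$ is regarded as a function of $p$. Let $Q_{I,J}(p)$ be the form $\nabla^2(F+\eta^TE_{I,J})(p)$ restricted to $\ker B$. At a critical point, $\eta$ is the Lagrange multiplier.

Fix $\bar z\in\Gamma$ and write

$$I=I(\bar z),\qquad I^0=I\cap\{1,\dots,m\},\qquad\Lambda=\Lambda(\bar z),\qquad J^*=\bigcup_{u\in\Lambda}{\rm supp}\,u.$$

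For ${\rm supp}\,u\subseteq J\subseteq I^0$, consider the linear conditions

$$\begin{gathered}\nabla(\nabla_y\mathcal L)(z,u)e=0,\qquad e_{u,j}=0\ \ (j\notin J),\\ \nabla g_i(z)^Te_z=0\ \ (i\in J),\qquad\nabla g_i(z)^Te_z\le0\ \ (i\in I\setminus J).\end{gathered}\tag{4.1}$$

For $u\in\Lambda$, we say that $(u,J)$ *passes* if $\nabla F(\bar z)^Te_z\ge0$ for every $e$ that satisfies (4.1) at $z=\bar z$ and has $e_{u,j}\ge0$ whenever $u_j=0$. One linear program decides this.

**Theorem 4.1.** *Let (BP) be generic and satisfy Assumption 2.1. For $i=1,\dots,m$, let $u^i$ be any minimizer of $u_i$ over $\Lambda$. Let $u^\circ$ be any point of $\Lambda$. The following are equivalent.*

*(i) $\bar z$ is a local minimizer of (BP).*

*(ii) $\bar z$ is a strict local minimizer of (BP).*

*(iii) Both of the following tests are satisfied.*

- **(T1)** *For each $i\le m$, $(u^i,I^0)$ passes. If $u^i_i=0$, then $(u^i,I^0\setminus\{i\})$ also passes.*
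- **(T2)** *The form $Q_{I,J^*}(\bar z,u^\circ)$ is positive semidefinite.*

**Proof.** *Step 1: under (T1), one adjoint pair serves all multipliers.* By Farkas' lemma, $(u,J)$ passes if and only if there is $(\xi,\nu)$ such that, with $\beta_j=\nabla_yg_j(\bar z)^T\xi$,

$$\nabla F(\bar z)+\nabla_z(\nabla_y\mathcal L)(\bar z,u)^T\xi+\sum_{i\in I}\nu_i\nabla g_i(\bar z)=0,\qquad\beta_j=0\ \ (j\in{\rm supp}\,u),\tag{4.2}$$

$$\beta_j\ge0\ \ (j\in J),\qquad\nu_i\ge0\ \ (i\in I\setminus J).\tag{4.3}$$

By (R1), system (4.2) has at most one solution for each $u\in\Lambda$.

If $\Lambda$ is a singleton, put $k=1$. Otherwise, extend a segment in the polytope $\Lambda$ until a decreasing coordinate vanishes. This gives $k\in J^*$ with $u^k_k=0$. Let $(\xi,\nu)$ be the pair belonging to $(u^k,I^0)$. For every $u\in\Lambda$,

$$\sum_ju_j\beta_j=-\nabla_yf(\bar z)^T\xi=\sum_ju^k_j\beta_j=0.$$

Since $\beta_j\ge0$ on $I^0$, we obtain $\beta_j=0$ for all $j\in J^*$. Hence $(\bar z,u^k)$ is a critical point of $F$ on $\{E_{I,J^*}=0\}$. If $\Lambda$ is not a singleton, then $u^k_k=0$ with $k\in J^*$, and (R2) forces $\xi=0$.

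So either $\Lambda$ is a singleton or $\xi=0$. In both cases $(\xi,\nu)$ solves (4.2) for every $u\in\Lambda$. By uniqueness, it is the pair belonging to each test in (T1). Now (4.3) gives

$$\nu_i<0\quad\Longrightarrow\quad i\le m\ \text{ and }\ \min_{u\in\Lambda}u_i>0.$$

Multipliers at points of $\Gamma$ tending to $\bar z$ accumulate in $\Lambda$. A constraint with $\nu_i<0$ therefore stays active on $\Gamma$ near $\bar z$. Consequently

$$-\nu_ig_i(z)=|\nu_i|\,|g_i(z)|\qquad\text{for }i\in I\text{ and }z\in\Gamma\text{ near }\bar z.\tag{4.4}$$

*Step 2: the meaning of (T2) when $\xi=0$.* In this case $\bar z$ is a critical point of $F$ on $\{g_I=0\}$. By (R3), the vectors $\nabla_yg_j(\bar z)$, $j\in J^*$, span $\mathbb R^l$. Thus every $e_z\in\ker\nabla g_I(\bar z)$ extends to an element of $\ker\nabla E_{I,J^*}(\bar z,u^\circ)$. So (T2) says that $\nabla^2(F+\nu^Tg_I)(\bar z)$ is positive semidefinite on $\ker\nabla g_I(\bar z)$. This does not depend on $u^\circ$.

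*Step 3: (iii) implies (ii).* Suppose that $z_h\in\Gamma\setminus\{\bar z\}$, $z_h\to\bar z$ and $F(z_h)\le F(\bar z)$.

If $\xi=0$, put $v_h=z_h$, $\bar v=\bar z$ and $E=g_I$. By (R3), all $\nu_i$ are nonzero.

If $\xi\ne0$, then $\Lambda=\{\bar u\}$. Choose $u_h\in\Lambda(z_h)$, so that $u_h\to\bar u$ and eventually ${\rm supp}\,u_h\subseteq I^0$. Put $v_h=(z_h,u_h)$, $\bar v=(\bar z,\bar u)$ and $E=E_{I,J^*}$. The multiplier of the component $u_j$ of $E$ is $-\beta_j$. By (R2), all $\nu_i$ are nonzero. Also $\beta_j>0$ for $j\in I^0\setminus J^*$. Indeed, if $\beta_j=0$, then $\bar v$ would be critical on $\{E_{I,J^*\cup\{j\}}=0\}$ with $\bar u_j=0$, contrary to (R2).

In both cases $\bar v$ is a nondegenerate critical point of $F$ on $\{E=0\}$, with some multiplier $\eta$. By (T2), the matrix $H=\nabla^2(F+\eta^TE)(\bar v)$ is positive definite on $\ker\nabla E(\bar v)$. By (4.4) and the signs just established, $-\eta^TE(v_h)\ge\gamma\|E(v_h)\|$ for some $\gamma>0$. With $\Delta_h=v_h-\bar v$, Taylor's formula for $F+\eta^TE$ gives

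$$0\ge F(z_h)-F(\bar z)\ge\tfrac12\Delta_h^TH\Delta_h+o(\|\Delta_h\|^2)+\gamma\|E(v_h)\|.$$

Hence $E(v_h)=O(\|\Delta_h\|^2)$. Any limit $e$ of $\Delta_h/\|\Delta_h\|$ then lies in $\ker\nabla E(\bar v)$ and satisfies $e^THe\le0$. This is a contradiction.

*Step 4: (i) implies (iii).* For every $u\in\Lambda$, the point $(\bar z,u)$ locally minimizes $F$ on $\mathcal K_0$. By (R1), each direction in the definition of passing is tangent to an arc in $\mathcal K_0$. This proves (T1). Take $u\in\Lambda$ with support $J^*$. Near $(\bar z,u)$, the manifold $\{E_{I,J^*}=0\}$ lies in $\mathcal K_0$, so $Q_{I,J^*}(\bar z,u)$ is positive semidefinite. By Steps 1 and 2, this is (T2).

Finally, (ii) clearly implies (i). ∎

### 4.2 The algorithm and its convergence

The iterates only approach $\Gamma$, so we apply the test with tolerances. Given $z$ and a radius $t\in(0,1]$, put

$$I_t=\{i\le n:g_i(z)\ge-t^4\},\qquad I^0_t=I_t\cap\{1,\dots,m\},$$

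$$\Lambda_t=\Big\{u\ge0:\ {\rm supp}\,u\subseteq I_t^0,\ \ \sum_iu_i\le U,\ \ \|\nabla_y\mathcal L(z,u)\|_\infty\le t^4\Big\}.$$

If $\Lambda_t\neq\emptyset$, we form two kinds of *trial points*.

**First-order points.** For each $i\le m$, choose a minimizer $u^{i,t}$ of $u_i$ over $\Lambda_t$. For each $J\in\{I^0_t,\,I^0_t\setminus\{i\}\}$ that contains ${\rm supp}\,u^{i,t}$, solve

$$\min_e\ \nabla F(z)^Te_z\quad{\rm s.t.}\quad(4.1)\text{ with }(I,u)=(I_t,u^{i,t}),\quad u^{i,t}+e_u\ge0,\quad\|e\|_\infty\le t.\tag{4.5}$$

The trial point is $(z,u^{i,t})+e$.

**Second-order point.** Choose a maximizer $u^{\circ,t}$ of $\sum_j\min\{u_j,\sqrt t\}$ over $\Lambda_t$. Put

$$p^\circ=(z,u^{\circ,t}),\qquad J_t=\{j:u_j^{\circ,t}>t^3\},\qquad E=E_{I_t,J_t},\qquad B=\nabla E(p^\circ).$$

If $B$ has full row rank and $\ker B\neq\{0\}$, choose a unit vector $e\in\ker B$ that minimizes $Q_{I_t,J_t}(p^\circ)$, with its sign chosen so that $\nabla F^Te\le0$. The trial point is

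$$p^\circ+te-B^\dagger E(p^\circ+te).\tag{4.6}$$

Each radius requires at most $3m+1$ linear programs and one eigenvalue problem, and gives at most $2m+1$ trial points.

**Algorithm 4.1.**

1. Choose a closed ball $W$ whose interior contains the compact set $\{\Omega(z,u):z\in\Gamma,\ u\in\Lambda(z)\}$. Choose $w_1\in W$ and any decreasing sequence $r_k\to0$ with $r_1\le r_W$. Set $k=1$.
2. Starting from $w_k$, take finitely many projected gradient steps on $\psi_{r_k}$ to obtain $\tilde w_k\in W$ with $\psi_{r_k}(\tilde w_k)\le\psi_{r_k}(w_k)$. Put $z_k=z_{r_k}(\tilde w_k)$.
3. For $t=1,\frac12,\dots,2^{-k}$, form the trial points at $(z_k,t)$. Stop at the first trial point $\hat p$ such that $\Omega(\hat p)\in W$ and
$$\psi_{r_k}(\Omega(\hat p))\le F(z_k)-t^{5/2},\tag{4.7}$$
and set $w_{k+1}=\Omega(\hat p)$. If there is none, set $w_{k+1}=\tilde w_k$.
4. Increase $k$ by one and return to Step 2.

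Apart from the linear programs and eigenvalue problems, the algorithm solves only smooth barrier systems. No relation between $r_k$ and the iterates is required.

**Theorem 4.2.** *Let (BP) be generic and satisfy Assumption 2.1. Then $\{z_k\}$ is bounded, and each of its accumulation points is a strict local minimizer of (BP). In particular, this conclusion holds for almost every sufficiently small perturbation, as in Lemma 2.2, of any problem satisfying Assumption 2.1.*

**Proof.** By Theorem 3.2(b), there is $C$ such that $|\psi_r-\psi_{r'}|\le C|\sqrt r-\sqrt{r'}|$ on $W$. The numbers $F(z_k)+C\sqrt{r_k}$ are therefore nonincreasing and bounded below. They drop by at least $t^{5/2}$ when a point of radius $t$ is accepted. Hence, for each fixed dyadic $t$ and all large $k$, radius $t$ is tried and all its trial points are rejected.

Lemma 2.1 bounds $\{z_k\}$. Let $\bar z$ be an accumulation point. Since $r_k\to0$, we have $\bar z\in\Gamma$, and we use the notation of Section 4.1. For each dyadic $t$, choose an iteration $k$ at which radius $t$ is rejected and

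$$\|z_k-\bar z\|\le t^5,\qquad r_k\le t^6.$$

Write $z=z_k$ and let $t\to0$.

*Identification.* For small $t$ we have $I_t=I$ and $\Lambda\subseteq\Lambda_t$. By Hoffman's bound, every point of $\Lambda_t$ is within $O(t^4)$ of $\Lambda$. Along a subsequence, $u^{i,t}\to u^i\in\Lambda$ and $u^{\circ,t}\to u^\circ\in\Lambda$. The inclusion $\Lambda\subseteq\Lambda_t$ shows that $u^i$ minimizes $u_i$ over $\Lambda$, and that $u^i_i=0$ implies $u^{i,t}_i=0$.

Every $u\in\Lambda_t$ has $u_j=O(t^4)$ for $j\notin J^*$, and some point of $\Lambda$ is positive on all of $J^*$. Comparing $u^{\circ,t}$ with that point gives $u_j^{\circ,t}\ge\sqrt t-O(t^4)$ for $j\in J^*$. Thus $J_t=J^*$.

Suppose that trial points $\hat p$ converge to some $(\bar z,u)$ with $u\in\Lambda$. Then $\Omega(\hat p)\in W$ for small $t$, and (3.3) gives

$$\psi_{r_k}(\Omega(\hat p))\le F(\hat p)+O({\rm res}(\hat p))+O(t^3).\tag{4.8}$$

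We now verify (T1) and (T2) for the limits $u^i$ and $u^\circ$.

*Proof of (T1).* Suppose that a pair $(u^i,J)$ in (T1) does not pass. Let $\bar e$ be a violating direction with $\|\bar e\|_\infty\le1/2$. Put $E=E_{I,\,{\rm supp}\,u^i}$. By (R1), there are $e^t\to\bar e$ with

$$\nabla E(z,u^{i,t})e^t=\nabla E(\bar z,u^i)\bar e.$$

For small $t$, the vector $te^t$ is feasible for (4.5). So the optimal value of (4.5) is at most $-\gamma t$ for some $\gamma>0$.

The resulting trial point $\hat p=(\hat z,\hat u)$ has $\hat u\ge0$ and $\nabla_y\mathcal L(\hat p)=O(t^2)$. For $j\in J$, it has $g_j(\hat z)=O(t^2)$. For $j\notin J$, it has $\hat u_j=0$ and $g_j(\hat z)\le O(t^2)$. Hence ${\rm res}(\hat p)=O(t^2)$, and (4.8) gives

$$\psi_{r_k}(\Omega(\hat p))\le F(z)-\gamma t+O(t^2).$$

Then (4.7) holds for small $t$, which contradicts rejection.

*Proof of (T2).* Suppose that $Q_{I,J^*}(\bar z,u^\circ)$ takes a negative value. Put $E=E_{I,J^*}$. By (R1), $\nabla E$ has full row rank at $(\bar z,u^\circ)$, so its kernel and the vector $\eta$ vary continuously nearby. The point $\hat p$ in (4.6) is therefore defined for small $t$. Its direction satisfies $e^T\nabla^2(F+\eta^TE)(p^\circ)e\le-\gamma$ for some $\gamma>0$.

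We have $E(p^\circ)=O(t^4)$ and $E(p^\circ+te)=O(t^2)$. It follows that $\hat p-p^\circ=te+O(t^2)$ and $E(\hat p)=O(t^3)$. Moreover, $\hat u_j\ge\sqrt t-O(t)>0$ for $j\in J^*$, and $g_j(\hat z)<0$ for $j\notin I$. Hence ${\rm res}(\hat p)=O(t^3)$.

The gradient of $F+\eta^TE$ at $p^\circ$ is the projection of $\nabla F$ onto $\ker B$. Its inner product with $\hat p-p^\circ$ is $t\nabla F^Te\le0$. Taylor's formula and (4.8) give

$$\psi_{r_k}(\Omega(\hat p))\le F(z)-\tfrac\gamma2t^2+O(t^3).$$

Again (4.7) holds for small $t$, a contradiction.

By Theorem 4.1, $\bar z$ is a strict local minimizer. The last assertion follows from Lemma 2.2. ∎

**Remark 4.1.** The proof uses only that Step 2 does not increase $\psi_{r_k}$, so any descent method may be used there. Theorem 3.2 is what allows Step 3 to work without a penalty parameter: it maps each nearly feasible trial point to a nearby feasible one.

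## 5 Examples

The three examples below illustrate the three difficulties treated above. In each, we take $u_i=0$ for $i>m$.

**Example 5.1 (a non-Lipschitz solution mapping).** This is a variant of Robinson's example [18]. Let $X$ be the disc of radius $1/2$ in $\mathbb R^2$, and consider

$$\min_y\ \tfrac12y_1^2+\tfrac12(y_2+1)^2\quad{\rm s.t.}\quad x_1y_1-x_2\le y_2,\quad x_2-x_1y_1\le y_2,\quad\|y\|^2\le4.$$

For $x_1\ne0$ and $|x_2|\le x_1^2$, the solution is $y(x)=(x_2/x_1,0)$. It is not Lipschitz near the origin. Put $\tau=u_2-u_1\in[-1,1]$. On this part of the KKT set,

$$x_2=\tau x_1^2,\qquad y_1=\tau x_1,\qquad w=\big((1-\lambda\tau^2)x_1,\ (\lambda+x_1^2)\tau\big).$$

For $\lambda<1$ and small $x_1$, the pair $(x_1,\tau)$ is a smooth function of $w$, and so is $y$.

**Example 5.2 (a solution mapping with a jump).** Let $X=[0,2]$ and $F=-xy$, and let the follower minimize $(x-1)y$ over $[0,1]$. The set $S(x)$ jumps at $x=1$, where SSOSC fails, and the jump persists under small perturbations. The usual barrier solution has slope $-1/(8r)$ there. In the new variable $w=x-\lambda y$,

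$$z_0(w)=\begin{cases}(w+\lambda,\ 1),&-\lambda\le w\le1-\lambda,\\ (1,\ (1-w)/\lambda),&1-\lambda\le w\le1,\\ (w,\ 0),&1\le w\le2.\end{cases}$$

Thus $\psi_0$ is continuous and piecewise linear. Its minimizer $w=1-\lambda$ gives the solution $(1,1)$.

**Example 5.3 (a false local solution of the KKT reformulation).** Let $X=[-1,1]$ and $F=2x+y$. Let the follower minimize $y$ subject to $x-y\le0$, $-x-y\le0$ and $y\le2$. Then $y(x)=|x|$. LICQ fails at $x=0$, and such a failure persists under small perturbations.

The function $F(x,y(x))$ is strictly increasing. Nevertheless, $w=x+\lambda(u_1-u_2)$ and $\psi_0=0$ on $[-\lambda,\lambda]$, so the interior points of this interval are local minimizers of (SP). At the origin, $\xi=0$ and $\nu=(-\frac12,\frac32)$. Minimizing $u_1$ moves $w$ to $-\lambda$, and releasing the first constraint then gives descent. This is the move that Step 3 supplies.

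## 6 Conclusions

For the convex lower level problems considered here, an explicit change of the upper level variable makes the KKT system monotone. It gives an exact Lipschitz reformulation for every strongly convex lower level, and for almost every lower level with separable constraints. For generic problems, barrier smoothing is gradient consistent at every point. Combined with multiplier switching, it reaches strict local minimizers of the original bilevel program without lower level LICQ, SSOSC or strict complementarity.

The results have limits. Theorems 4.1 and 4.2 hold for almost every perturbation, not for every instance. The barrier systems are assumed to be solved exactly, and we give no iteration bound or numerical study. Upper level constraints that involve $y$ are not covered, nor are lower levels that are both nonseparable and not strongly convex.
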